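# The price of exact line search for Landweber iteration in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein and Kazimierski accelerate Landweber iteration by an exact line search, which they analyse through an auxiliary method with explicit step size. We ask whether the two methods are equally accurate when the step size has no upper bound. We study linear operators from a 2-convex Banach space into a Hilbert space, the discrepancy principle at noise level $\delta$, and the worst-case error on the benchmark source set. The auxiliary method always has error $O(\sqrt\delta)$. The exact line search has error $O(|\ln\delta|^{-1/2})$, and this order is attained along a sequence of noise levels for norms arbitrarily close to a Hilbert norm. In $\ell^q$ the exact search keeps the rate $\sqrt\delta$ for $5/3\le q\le2$ and can lose it for $1<q\le1.1$. As $q\to1$, its guaranteed Hölder exponent is of order $q-1$, up to a logarithmic factor.

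**Key words:** Iterative regularization, Landweber iteration, exact line search, Bregman projection, convergence rates

**AMS subject classifications:** 47A52, 65J20, 46B20

## 1 Introduction

Let $A$ be a bounded linear operator from a 2-convex Banach space $\mathcal X$ into a Hilbert space $\mathcal Y$. We want to solve $Ax=y$ from data with $\|y^\delta-y\|\le\delta$. With the duality mapping $J^*:\mathcal X^*\to\mathcal X$, the Landweber iteration of [11] reads

$$x_n:=J^*(\xi_n),\qquad r_n:=Ax_n-y^\delta,\qquad \xi_{n+1}:=\xi_n-\mu_nA^*r_n. \tag{1}$$

Hein and Kazimierski [7] choose $\mu_n$ by minimizing an upper bound for the next Bregman error exactly. They also introduce an auxiliary algorithm with an explicit step size. Both algorithms admit a bound $\overline\mu\in(0,\infty]$ on the step size, and for $\overline\mu<\infty$ the regularization property is transferred from the auxiliary algorithm to the exact one. In their experiments in $L^{1.1}$ the exact search needs far fewer iterations and gives reconstructions of similar quality. We ask whether the *accuracy* also transfers, and whether the bound $\overline\mu$ matters for this.

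The natural test is the benchmark source condition. Under it, Tikhonov regularization has error $O(\sqrt\delta)$ [3], which is in general optimal already in Hilbert spaces [5]. The closest earlier work is due to Jin [8], who obtains this rate for Landweber-type methods with bounded variable step sizes, also for nonlinear operators. The recent Hilbert space result [6] uses bounded steps as well. Without the bound, the exact step is a Bregman projection. It is the basic step of regularizing sequential subspace optimization [12, 14] and of the linearized Bregman method with exact line search [9]. We know of no earlier rates in $\delta$ for it in the present setting.

For $\overline\mu=\infty$ we prove the following about the worst-case error on the source set.

1. The auxiliary algorithm has error $O(\sqrt\delta)$. So does every longer step that satisfies an Armijo condition with constant $1/2$ (Theorem 5.1).
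2. The exact line search has error $O(|\ln\delta|^{-1/2})$ (Theorem 5.2). This order is sharp, even among norms arbitrarily close to a Hilbert norm. The lower bound persists for subspace optimization over any fixed number of recent gradients (Theorem 6.1).
3. In $\ell^q$ the exact line search has error $O(\sqrt\delta)$ for $5/3\le q\le2$, but not in general for $1<q\le1.1$. For $q$ near $1$, the supremum $\kappa(q)$ of the Hölder exponents valid for all operators, initial guesses and source radii satisfies
$$\frac{3(q-1)}{6q-2}\le\kappa(q)\le8(q-1)\ln\frac1{q-1}$$
(Theorems 5.3 and 6.2).

In each lower bound the space, the operator and the initial guess are fixed, while the worst solution depends on $\delta$.

As in [4, 8], we follow the iteration through its source elements. The new point is that an exact step can enlarge the source element of the error by a fixed factor while hardly reducing the error, and that this can be repeated. Prescribing a trajectory and then fitting a convex function to it is a known technique [13]. Bolte and Pauwels [2] used it to construct a non-convergent exact line search.

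Sections 2 and 3 contain the assumptions and the algorithms. Section 4 studies the source elements. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Preliminaries

All spaces are real. Let $J$ be the subdifferential of $\frac12\|\cdot\|^2$ on $\mathcal X$, and let $J^*$ be that on $\mathcal X^*$. We fix $\xi_0\in\mathcal X^*$ and $W>0$ and assume:

(A1) $\mathcal X$ is 2-convex and $\mathcal Y$ is a Hilbert space.

(A2) $A$ is bounded and linear, $y=Ax^\dagger$, $\delta>0$ and $\|y^\delta-y\|\le\delta$.

(A3) $\xi^\dagger:=\xi_0+A^*w\in J(x^\dagger)$ for some $w$ with $\|w\|\le W$.

By (A1), $J^*$ is single-valued and continuous, and $\xi\in J(x)$ is equivalent to $x=J^*(\xi)$. For $x=J^*(\xi)$ and $x'=J^*(\xi')$ we write the Bregman distance as

$$D(\xi,\xi'):=\tfrac12\|\xi\|^2+\tfrac12\|x'\|^2-\langle\xi,x'\rangle .$$

Then $D(\xi,\xi')+D(\xi',\xi)=\langle\xi-\xi',x-x'\rangle$. By the Xu–Roach inequalities [15] there is $G>0$ with

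$$\frac1{2G}\|x-x'\|^2\le D(\xi,\xi')\le\frac G2\|\xi-\xi'\|^2. \tag{2}$$

In $L^q$ we also need a lower bound on the symmetry coefficient of [1]. Bounds of this order for power functions appear in [10]. We include a proof of the form we use.

**Lemma 2.1.** *Let $\mathcal X=L^q$ or $\ell^q$ with $1<q\le2$, and let $\beta:=(q-1)/2$. Then*

$$D(\xi,\xi')\ge\beta\,\langle\xi-\xi',x-x'\rangle. \tag{3}$$

PROOF. Put $\nu:=1/(q-1)$ and $\varphi(t):=\operatorname{sgn}(t)|t|^\nu$. Write $\xi=\|\xi\|u$ and $\xi'=\|\xi'\|u'$ with unit vectors $u,u'$. Since $J^*(u')=\varphi(u')$,

$$D(\xi,\xi')=\tfrac12(\|\xi\|-\|\xi'\|)^2+\|\xi\|\|\xi'\|\int d(u,u'),\qquad d(t,t'):=\int_{t'}^t(t-s)\varphi'(s)\,ds .$$

It suffices to show $d(t,t')\ge\beta\,(d(t,t')+d(t',t))$. This says that the barycentre $\bar s$ of the density $|s|^{\nu-1}$ on any interval has relative distance at least $1/(2\nu)$ from both endpoints.

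By scaling and reflection the interval is $[a,1]$ with $-1\le a<1$, and then $\bar s$ lies in its right half. If $a\ge0$, the ratio $s^{\nu-1}/(s-a)^{\nu-1}$ is nonincreasing. Comparison with the density $(s-a)^{\nu-1}$ gives $(1-\bar s)/(1-a)\ge1/(\nu+1)\ge1/(2\nu)$.

If $a=-b<0$, integration gives

$$\frac{1-\bar s}{1+b}=\frac1{\nu+1}\left(\frac1{1+b}+\frac{\nu b^\nu}{1+b^\nu}\right).$$

Set $b=e^{-2t}$ and $h:=\tanh(\nu t)$. Since $\tanh t\ge h/\nu$, the bracket is at least $\frac12(1+h/\nu+\nu(1-h))\ge\frac12(1+1/\nu)$. ■

## 3 The algorithms

Fix $\tau>1$. The iteration (1) stops at the first index $N$ with $\|r_N\|\le\tau\delta$. Put $\Delta_n:=D(\xi_n,\xi^\dagger)$ and, for $n<N$,

$$c_n:=\|r_n\|(\|r_n\|-\delta),\qquad f_n(\mu):=D(\xi_n-\mu A^*r_n,\xi_n)-\mu c_n .$$

We have $\langle A^*r_n,x_n-x^\dagger\rangle\ge c_n>0$. Hence $A^*r_n\ne0$, the function $f_n$ is convex and coercive, and

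$$\Delta_{n+1}-\Delta_n=D(\xi_{n+1},\xi_n)-\mu_n\langle A^*r_n,x_n-x^\dagger\rangle\le f_n(\mu_n). \tag{4}$$

Let $\hat\mu_n:=c_n/(G\|A^*r_n\|^2)$. By (2), the Armijo condition

$$f_n(\mu)\le-\tfrac12\mu c_n \tag{5}$$

holds for $0\le\mu\le\hat\mu_n$; compare [9, Theorem 2.8].

**Algorithm 3.1 (exact line search).** *Take a minimizer $\mu^*$ of $f_n$ and set $\mu_n:=\min\{\mu^*,\overline\mu\}$.*

**Algorithm 3.2.** *Take any $\mu_n\ge\min\{\hat\mu_n,\overline\mu\}$ that satisfies (5).*

The first is the main algorithm of [7] with $s=p=2$ and $L=0$. The second contains the auxiliary algorithm of [7], which is $\mu_n=\min\{\hat\mu_n,\overline\mu\}$. Both give $f_n(\mu_n)\le-\frac12\min\{\hat\mu_n,\overline\mu\}c_n$, so

$$\Delta_n-\Delta_{n+1}\ge\frac{1-\tau^{-1}}2\min\left\{\frac{1-\tau^{-1}}{G\|A\|^2},\overline\mu\right\}\|r_n\|^2. \tag{6}$$

In particular $N$ is finite. For a given algorithm we study

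$$\mathcal E(\delta):=\sup\{\|x_N-x^\dagger\|:\ x^\dagger,y^\delta\text{ satisfy (A2) and (A3)}\}.$$

Consider Algorithm 3.1 with $\overline\mu=\infty$. The equation $f_n'(\mu_n)=0$ is equivalent to

$$\langle r_n,r_{n+1}\rangle=\delta\|r_n\|. \tag{7}$$

Together with (4) it yields

$$\mu_nc_n=\langle\xi_n-\xi_{n+1},x_n-x_{n+1}\rangle,\qquad \Delta_n-\Delta_{n+1}\ge D(\xi_n,\xi_{n+1}). \tag{8}$$

Introduce the stripes $H_j:=\{x:|\langle r_j,Ax-y^\delta\rangle|\le\delta\|r_j\|\}$. By (7) we have $x_{n+1}\in H_n$ and $\langle\xi_{n+1}-\xi_n,x-x_{n+1}\rangle\ge0$ on $H_n$. Thus $x_{n+1}$ is the unique minimizer of $\frac12\|x\|^2-\langle\xi_n,x\rangle$ on $H_n$. Subspace optimization [12] retains several stripes.

**Algorithm 3.3 (memory $\ell\ge1$).** *Let $x_{n+1}$ minimize $\frac12\|x\|^2-\langle\xi_n,x\rangle$ on the intersection of the $H_j$ with $\max\{0,n-\ell+1\}\le j\le n$. Let $\xi_{n+1}\in J(x_{n+1})$ satisfy the corresponding optimality condition.*

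## 4 On an auxiliary sequence

Put $v_0:=-w$ and $v_{n+1}:=v_n-\mu_nr_n$. Then $\xi_n-\xi^\dagger=A^*v_n$, and

$$\Delta_n\le S_n:=\langle\xi_n-\xi^\dagger,x_n-x^\dagger\rangle\le\langle v_n,r_n\rangle+\delta\|v_n\|. \tag{9}$$

At the stopping index this gives

$$\Delta_N\le(\tau+1)\delta\|v_N\|. \tag{10}$$

Accuracy can therefore only be lost through growth of $v_n$. Note that $v_n\ne0$ for $n<N$. We call step $n$ *expanding* if $\Gamma_n:=\|v_{n+1}\|/\|v_n\|>1$.

**Lemma 4.1.** *Assume (A1)–(A3). Every expanding step satisfies*
$$\mu_nc_n\ge(1+\Gamma_n)\max\{S_n-2\delta\|v_n\|,0\}.$$

PROOF. Put $p:=\langle v_n,r_n\rangle/\|r_n\|$ and $t:=\mu_n\|r_n\|$. By (9) and $|p|\le\|v_n\|$,
$$S_n-2\delta\|v_n\|\le p(\|r_n\|-\delta).$$
We may thus assume $p>0$. From $\|v_{n+1}\|^2=\|v_n\|^2-p^2+(t-p)^2$ we get $(t-p)^2\ge\Gamma_n^2p^2$. Since $t>0$, it follows that $t\ge(1+\Gamma_n)p$. Multiply by $\|r_n\|-\delta$. ■

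Next we show that (7) is compatible with exponential growth. The model is $v_j=h_j+h_{j+1}$ with orthogonal vectors $h_j$ of length $\rho^j$: its consecutive increments are orthogonal. We have to modify it to account for $\delta$ and to make the iteration stop.

Fix $\rho>1$ and $\ell\ge1$, and put $R:=\rho^{2\ell+2}$. For $N\ge\ell+2$ and $\gamma_0\ge\dots\ge\gamma_N>0$ define a matrix with indices $0\le j,k\le N$ by

$$T_{jk}:=\begin{cases}\gamma_k,&k-\ell\le j\le k<N,\\-R\gamma_k,&k<j\le k+\ell+1<N,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 4.2.** *There are $M,\varepsilon_0>0$, depending only on $\tau,\rho,\ell$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $\delta:=\varepsilon^5\gamma_N\rho^{-N}$ there exist a basis $v_0,\dots,v_N$ of Euclidean $\mathbb R^{N+1}$, vectors $r_0,\dots,r_N$ and numbers $\mu_k>0$ such that:*

*(i) For $k<N$ we have $v_{k+1}=v_k-\mu_kr_k$, $\langle r_k,r_{k+1}\rangle=\delta\|r_k\|$ and $\|r_k\|>\tau\delta\ge\|r_N\|$. Moreover $|\langle r_j,r_k\rangle|\le\delta\|r_j\|$ whenever $0<k-j\le\ell$.*

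*(ii) $\|v_0\|\le M$, and $\sum_j|t_j|\le M\varepsilon^{-2}\|\sum_jt_jv_j\|$ for all real $t_j$.*

*(iii) The entries $C_{jk}:=\langle v_j,r_k\rangle$ vanish for $j>k+\ell+1$, and*
$$|C_{jk}-T_{jk}|\le M\varepsilon^4\gamma_k\rho^{\min\{j,k\}-N},\qquad C_{NN}\ge\varepsilon^7\gamma_N/M .$$

PROOF. All implied constants depend only on $\tau,\rho,\ell$. Take orthogonal vectors $h_0,\dots,h_{N+\ell}$ with $\|h_i\|=\rho^i$ for $i<N$ and $\|h_i\|=\varepsilon^2\rho^i$ for $i\ge N$. Put

$$v_j^0:=h_j+\dots+h_{j+\ell},\qquad d_k^0:=v_k^0-v_{k+1}^0=h_k-h_{k+\ell+1},\qquad\mu_k^0:=\rho^{2k}/\gamma_k .$$

Then $d_j^0\perp d_k^0$ for $0<k-j\le\ell$.

Write $\sum t_jv_j^0=\sum s_ih_i$, extending all coefficients by zero. From $t_j-t_{j+\ell+1}=s_{j+\ell}-s_{j+\ell+1}$ we obtain $|t_j|\le\sum_{i>j}|s_i|$. Young's convolution inequality gives

$$\Big\|\sum t_jv_j^0\Big\|^2\ge\varepsilon^4\sum\rho^{2i}s_i^2\ge\varepsilon^4(\rho-1)^2\sum\rho^{2j}t_j^2. \tag{11}$$

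Let $\pi_0=\pi_N:=0$, and for $0<k<N$ let
$$\pi_k:=\delta\mu_k^0\|d_{k-1}^0\|=O(\varepsilon^5\rho^{3k-N}).$$
Subtract $\operatorname{diag}(\pi_k)$ from the Gram matrix of the $v_j^0$. For small $\varepsilon$ the result still satisfies (11), with half the final constant. It is therefore the Gram matrix of a basis $v_0,\dots,v_N$, and (ii) follows by the Cauchy–Schwarz inequality.

For $d_k:=v_k-v_{k+1}$ we have

$$\|d_k\|^2=\|d_k^0\|^2-\pi_k-\pi_{k+1},\qquad\langle d_{k-1},d_k\rangle=\pi_k,\qquad\langle d_j,d_k\rangle=0\quad(2\le k-j\le\ell).$$

Set $\mu_0:=\mu_0^0$ and, for $0<k<N$,
$$\mu_k:=\mu_k^0\|d_{k-1}^0\|/\|d_{k-1}\|=\mu_k^0\big(1+O(\varepsilon^5\rho^{k-N})\big).$$
Define $r_k:=d_k/\mu_k$ for $k<N$. Then $\langle r_{k-1},r_k\rangle=\delta\|r_{k-1}\|$, and $\|r_k\|\ge\frac12\gamma_k\rho^{-k}>\tau\delta$ for small $\varepsilon$.

The quotient $\langle v_j^0,d_k^0\rangle/\mu_k^0$ equals $T_{jk}$, with one exception: if $k+\ell+1\ge N$ and $j>k$, it equals $-\varepsilon^4R\gamma_k$. Passing to $\langle v_j,d_k\rangle$ adds $-\pi_k$ for $j=k$ and $\pi_{k+1}$ for $j=k+1$. This proves (iii) for $k<N$.

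The vectors $d_{N-\ell},\dots,d_{N-1}$ have lengths comparable to $\rho^N$. Their inner products with each other and with $v_N$ are $O(\varepsilon^4\rho^{2N})$. Hence the projection of $v_N$ onto their span has length $O(\varepsilon^4\rho^N)$, and the remaining component $v^\perp$ has length at least $\frac12\varepsilon^2\rho^N$. Define

$$r_N:=\delta\frac{r_{N-1}}{\|r_{N-1}\|}+(\tau-1)\delta\frac{v^\perp}{\|v^\perp\|}.$$

This completes (i). Finally, $|C_{jN}|\le\tau\delta\|v_j\|=O(\varepsilon^5\gamma_N\rho^{j-N})$ and
$$C_{NN}\ge\delta\rho^N\big(\tfrac12(\tau-1)\varepsilon^2-O(\varepsilon^4)\big),$$
which completes (iii). ■

To turn this sequence into an inverse problem, it suffices to reproduce the matrix $C$ in $\mathcal X$.

**Lemma 4.3.** *Assume (A1) and take the objects of Lemma 4.2. Suppose that $\xi_k\in J(x_k)$ and $\xi^\dagger\in J(x^\dagger)$, that $J(x_k)$ is a singleton for $k\ge1$, and that*

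$$\langle\xi_j-\xi^\dagger,x_k-x^\dagger\rangle=C_{jk},\qquad0\le j,k\le N. \tag{12}$$

*Define $A_N:\mathcal X\to\mathbb R^{N+1}$ by $A_N^*v_j:=\xi_j-\xi^\dagger$. Then*

$$\|A_Nx\|\le M\varepsilon^{-2}\max_j|\langle\xi_j-\xi^\dagger,x\rangle|. \tag{13}$$

*Let $A=(A_N,A')$ be a bounded operator into a Hilbert sum, with $A'(x_k-x^\dagger)=0$ for all $k$. Then (A3) holds with $W=M$. For $y^\delta:=Ax^\dagger$, both Algorithm 3.1 with $\overline\mu=\infty$ and Algorithm 3.3 generate $x_0,\dots,x_N$ and stop at $N$.*

PROOF. Estimate (13) follows from Lemma 4.2(ii), and (A3) holds with $w=(-v_0,0)$. By (12), $A(x_k-x^\dagger)=(r_k,0)$. Hence Lemma 4.2(i) gives (1), (7) and the stopping index.

By Section 3, $x_{k+1}$ is the unique minimizer of $\frac12\|x\|^2-\langle\xi_k,x\rangle$ on $H_k$. By Lemma 4.2(i) it also lies in the other retained stripes, so both algorithms select it. As $J(x_{k+1})$ is a singleton, both also select $\xi_{k+1}$. ■

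## 5 Convergence rates

By (2), $\|x_N-x^\dagger\|^2\le2G\Delta_N$ and $\Delta_0\le\frac G2\|A\|^2W^2$. It thus suffices to estimate $\Delta_N$. We begin with the rules that lose nothing. Part (ii) below is a variant of the bounded-step result of [8].

**Theorem 5.1.** *Assume (A1)–(A3).*

*(i) For every $\overline\mu\in(0,\infty]$, Algorithm 3.2 satisfies $\Delta_N\le(\tau+1)W\delta$.*

*(ii) For fixed $\overline\mu<\infty$, Algorithm 3.1 satisfies $\mathcal E(\delta)=O(\sqrt\delta)$.*

PROOF. (i) If no step is expanding, apply (10). Otherwise let $n$ be the first expanding step, so that $\|v_n\|\le W$. By (4), (5) and Lemma 4.1,

$$\Delta_N\le\Delta_{n+1}\le\Delta_n-\tfrac12\mu_nc_n\le\Delta_n-S_n+2W\delta\le2W\delta .$$

(ii) Let $n\le N$ be the first index with $\Delta_n\le(\tau+1)\delta\|v_n\|$. It exists by (10). For $k<n$, (9) gives $\langle v_k,r_k\rangle\ge0$. Hence $\|v_n\|^2\le W^2+\overline\mu^2\sum_{k<n}\|r_k\|^2$. By (6) this is bounded independently of $\delta$, $y^\delta$ and $x^\dagger$. Now use $\Delta_N\le\Delta_n$. ■

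**Remark 5.1.** Part (i) covers the largest step that satisfies (5). Computing it requires neither $G$ nor $\|A\|$ nor further applications of $A$. If $\mathcal X$ is a Hilbert space, it coincides with the exact step.

**Theorem 5.2.** *Assume (A1)–(A3) and consider Algorithm 3.1 with $\overline\mu=\infty$. Put $K:=\max\{\tau+1,4\}$ and $\Lambda:=\|\xi_0\|+(1+\sqrt G)\|A\|W$. If $KW\delta<G\Lambda^2$, then*

$$\Delta_N\le\frac{5G\Lambda^2}{\ln\big(G\Lambda^2/(KW\delta)\big)}.$$

*In particular $\mathcal E(\delta)=O(|\ln\delta|^{-1/2})$.*

PROOF. Since $\frac12(\|\xi_k\|-\|\xi^\dagger\|)^2\le\Delta_k\le\Delta_0$, we have $\|\xi_k\|\le\Lambda$. Then (8) and (2) give

$$(\mu_kc_k)^2\le4\Lambda^2\|x_k-x_{k+1}\|^2\le8G\Lambda^2(\Delta_k-\Delta_{k+1}).$$

Let $n\le N$ be the first index with $\Delta_n\le K\delta\|v_n\|$. We may assume $\Delta_n>0$. For an expanding step $k<n$, Lemma 4.1 yields $\mu_kc_k\ge\frac12(1+\Gamma_k)\Delta_k$. Thus $(\mu_kc_k)^2\ge\Gamma_k\Delta_k^2\ge2\Delta_k^2\ln\Gamma_k$, and

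$$\ln\Gamma_k\le4G\Lambda^2\left(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\right).$$

For the other steps this inequality is trivial. With $z:=G\Lambda^2/\Delta_n$, summation gives $\|v_n\|\le We^{4z}$. By the choice of $n$,
$$G\Lambda^2/(KW\delta)\le ze^{4z}\le e^{5z}.$$
The claim follows from $\Delta_N\le\Delta_n$. ■

**Theorem 5.3.** *Assume (A1)–(A3) with $\mathcal X=L^q$ or $\ell^q$, $1<q\le2$, and consider Algorithm 3.1 with $\overline\mu=\infty$. Then*
$$\mathcal E(\delta)=O\big(\delta^{3(q-1)/(6q-2)}\big).$$
*If $q\ge5/3$, then $\Delta_N\le(\tau+1)W\delta$.*

PROOF. By (3) and (8),

$$\Delta_k-\Delta_{k+1}\ge\beta\mu_kc_k,\qquad\Delta_k\le(1-\beta)S_k .$$

If $q\ge5/3$, these inequalities hold with $\beta=1/3$. At the first expanding step $n$, Lemma 4.1 gives
$$\Delta_{n+1}\le\Delta_n-\tfrac23(S_n-2W\delta)\le\tfrac43W\delta .$$
If there is no expanding step, (10) applies.

For general $q$, put $K:=\max\{\tau+1,2/\beta\}$ and let $n\le N$ be the first index with $\Delta_n\le K\delta\|v_n\|$. For $k<n$ we have $S_k-2\delta\|v_k\|\ge\Delta_k$. Since $1+\Gamma\ge3\ln\Gamma$, an expanding step $k<n$ satisfies

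$$\Delta_{k+1}\le\big(1-\beta(1+\Gamma_k)\big)\Delta_k\le\Gamma_k^{-3\beta}\Delta_k .$$

Hence $\Delta_k\|v_k\|^{3\beta}$ is nonincreasing for $k\le n$, and $\Delta_n^{1+3\beta}\le\Delta_0(KW\delta)^{3\beta}$. Finally, $3\beta/(2+6\beta)=3(q-1)/(6q-2)$. ■

## 6 Lower bounds

Both constructions produce one block for each $N$ and combine the blocks into a single operator. The letter $M$ denotes positive constants that are independent of $N$ and may change from line to line.

### a) An almost Hilbert norm

**Theorem 6.1.** *Let $\tau>1$, $\ell\ge1$ and $\chi>1$. There is a separable Hilbert space with a 2-convex norm $\|\cdot\|_H\le\|\cdot\|\le\chi\|\cdot\|_H$, and there are $A$, $\xi_0$, $W$, a constant $c>0$ and noise levels $\delta_N\to0$, such that in the space $\mathcal X$ with norm $\|\cdot\|$*

$$\mathcal E(\delta_N)\ge c\,|\ln\delta_N|^{-1/2}.$$

*This holds for Algorithm 3.1 with $\overline\mu=\infty$ and for Algorithm 3.3 with memory $\ell$.*

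PROOF. *Step 1: strict inequalities for $C$.* Let $0<\eta\le1$ be chosen later; the constants $M$ do not depend on it. Apply Lemma 4.2 with $\rho=2$ and

$$\gamma_k:=\frac\eta N\left(3-\frac kN-2^{k-N}\right)\in\left[\frac\eta N,\frac{3\eta}N\right].$$

Extend $C$ by zero to the index set $I:=\{0,\dots,N,\dagger\}$, and put $Q_{jk}:=\frac12(C_{jj}+C_{kk})-C_{jk}$.

Let $j,k<N$ be distinct and $i:=\max\{j,k\}$. Then $T_{jk}\le\min\{\gamma_j,\gamma_k\}$ and $|\gamma_j-\gamma_k|\ge\frac\eta N(\frac1N+2^{i-N-1})$. By Lemma 4.2(iii), for small $\varepsilon$,

$$Q_{jk}\ge\tfrac12|\gamma_j-\gamma_k|-M\varepsilon^4\frac\eta N2^{i-N}\ge\frac\eta{2N^2}.$$

If exactly one index belongs to $\{N,\dagger\}$, the same lemma gives $Q_{jk}\ge\eta/(4N)$ for small $\varepsilon$. Finally $Q_{N\dagger}=Q_{\dagger N}=C_{NN}/2$.

Fix such an $\varepsilon\le1$, independently of $N$ and $\eta$. There is then $\sigma\in(0,1)$, also independent of $N$ and $\eta$, such that the numbers $s_k\ge0$ defined by

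$$s_k^2:=\sigma\eta/N^2\quad(k<N),\qquad s_N^2:=\sigma\eta/N,\qquad s_\dagger:=0$$

satisfy $Q_{jk}\ge2\max\{s_j^2,s_k^2\}$ for $j\ne k$. Put

$$\hat C:=C-\operatorname{diag}(s_k^2),\qquad B_{jk}:=\tfrac12(\hat C_{jj}+\hat C_{kk})-\hat C_{jk}.$$

For $j\ne k$ we obtain $\sigma\eta/N^2\le B_{jk}\le M\eta/N$. For small $\eta$, uniformly in $N$, it follows that

$$B_{jk}>B_{0j}^2\qquad(j\ne k). \tag{14}$$

*Step 2: points and functionals.* Consider the Hilbert sum $\mathbb Re\oplus\bigoplus_{N\ge\ell+2}E_N$ with norm $|\cdot|$. Here $|e|=1$, and $E_N$ has an orthonormal basis $e_0,\dots,e_N$. Suppressing the index $N$, put $a_\dagger:=0$ and

$$a_k:=s_ke_k\quad(0\le k\le N),\qquad z_j:=\sum_{k=0}^N\hat C_{jk}\,e_k/s_k\quad(j\in I).$$

Then $\langle z_j,a_k\rangle=\hat C_{jk}$ on $I\times I$. Lemma 4.2(iii) gives $\sum_k|\hat C_{jk}|\le M\eta/N$, so $|z_j|\le M\sqrt\eta$. For $j\in I$ define

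$$x_j:=e+a_j-a_0,\qquad n_j:=1+B_{0j},\qquad u_j:=p_je+(z_j-z_0)/n_j,$$

where $p_j$ is determined by $\langle u_j,x_j\rangle=n_j$. In particular $x_0=u_0=e$.

The definition of $B$ gives $\langle z_j-z_0,a_k-a_j\rangle=n_k-n_j-B_{jk}$. Therefore

$$n_j\big(n_k-\langle u_j,x_k\rangle\big)=B_{jk}+B_{0j}(B_{0k}-B_{0j}).$$

Thus $\langle u_j,x_k\rangle=1+O(\eta/N)$, and by (14), for small $\eta$,

$$0<\langle u_j,x_k\rangle<n_k\qquad(j\ne k). \tag{15}$$

Taking $k=0$ shows $0<p_j\le1$ and $p_j=1+O(\eta/N)$. Hence $|u_j-e|\le M\sqrt\eta$.

*Step 3: the norm.* With $u$ running through all the $u_j$ of all blocks, set

$$\|x\|^2:=|x|^2+\sup_u\langle u,x\rangle^2,\qquad\|x\|_H^2:=|x|^2+\langle e,x\rangle^2 .$$

Then $\|x\|_H\le\|x\|\le(1+M\sqrt\eta)\|x\|_H$, and we fix $\eta$ so small that this factor is at most $\chi$. The norm is 2-convex, because it is equivalent to $|\cdot|$ and $\|\cdot\|^2-|\cdot|^2$ is convex.

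Let $k\in I\setminus\{0\}$. At $x_k$, the functionals of the other blocks take values in $(0,1]$, whereas $n_k>1$. By (15) and the uniform boundedness of the functionals, $\|x\|^2=|x|^2+\langle u_k,x\rangle^2$ near $x_k$. Thus

$$J(x_k)=\{\xi_k\},\qquad\xi_k:=x_k+n_ku_k .$$

Since $\|e\|=\|e\|_H$, the same formula gives $\xi_0=2e\in J(x_0)$, which is independent of $N$. With $x^\dagger:=x_\dagger$ and $\xi^\dagger:=\xi_\dagger$ we have

$$x_k-x^\dagger=a_k,\qquad\xi_j-\xi^\dagger=a_j+z_j+(n_jp_j-n_\dagger p_\dagger)e .$$

This proves (12).

*Step 4: the operator.* Let $P_N$ be the orthogonal projection onto $E_N$. By (13),
$$\|A_Nx\|\le M\big(|P_Nx|+|\langle e,x\rangle|/N\big).$$
Hence $A:=(A_N)_N$ is bounded into the Hilbert sum of the ranges, and $A_{N'}$ vanishes on $E_N$ for $N'\ne N$. Lemma 4.3 applies with $\delta_N=\varepsilon^5\eta\,2^{-N}/N\le2^{-N}$. The final error satisfies

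$$\|x_N-x^\dagger\|^2\ge s_N^2=\frac{\sigma\eta}N\ge\frac{\sigma\eta\ln2}{|\ln\delta_N|}.\qquad■$$

### b) The spaces $\ell^q$

The loss also occurs for classical norms, including the exponent $q=1.1$ used in [7].

**Theorem 6.2.** *Let $\tau>1$. Suppose that either*

*(i) $1<q\le1.1$ and $\kappa=0.496$, or*

*(ii) $q>1$ is sufficiently close to $1$ and $\kappa=8(q-1)\ln\frac1{q-1}$.*

*Then there are a compact operator $A:\ell^q\to\ell^2$, an initial guess $\xi_0$ and $W>0$ for which Algorithm 3.1 with $\overline\mu=\infty$ satisfies*
$$\limsup_{\delta\to0}\ \delta^{-\kappa}\mathcal E(\delta)=\infty .$$

PROOF. Let $\nu:=1/(q-1)\ge10$, let $\varphi$ be as in Lemma 2.1, and put $g(t):=\varphi(1+t)-1$. Note that $tg(t)>0$ for $t\ne0$.

A *pattern* $z\in\mathbb R^{N+1}\setminus\{0\}$ generates the matrix $(z_jg(z_k))_{j,k}$. We call a matrix *representable* if it is a finite combination of such matrices with nonnegative weights. Nonnegative diagonal matrices are representable, by patterns with a single entry $-1$. Our aim is to represent $C$. Each pattern will then become one coordinate of $\ell^q$.

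*Step 1: the matrix $T$.* For $t_1>0$ and $t_2,t_3,t_4<0$ put

$$a:=-\frac{t_1}{t_2},\qquad b:=-\frac{g(t_2)}{g(t_1)},\qquad c:=\frac{g(t_3)}{g(t_4)},\qquad d:=\frac{t_4}{t_3}.$$

Up to positive factors, the patterns $(t_1,t_2)$, $(t_3,t_4)$ and $(t_1,t_2,t_2)$ generate

$$P_1=\begin{pmatrix}a&-ab\\-1&b\end{pmatrix},\qquad P_2=\begin{pmatrix}c&1\\cd&d\end{pmatrix},\qquad P_3=\begin{pmatrix}a&-ab&-ab\\-1&b&b\\-1&b&b\end{pmatrix}.$$

If $abcd<1$, we can therefore represent

$$U:=\frac{P_2+cdP_1}{1-abcd}=\begin{pmatrix}U_0&1\\0&U_1\end{pmatrix},\qquad U_0=\frac{c(1+ad)}{1-abcd},\quad U_1=\frac{d(1+bc)}{1-abcd}.$$

Let $P_1'$ be $P_1$ with its two indices interchanged. To $P_3$ add $abU$ on the index pairs $(0,1)$ and $(0,2)$, and add $\frac b{1+ab}(P_1+P_1')$ on the pair $(1,2)$. The result is

$$V=\begin{pmatrix}V_0&0&0\\-1&V_1&0\\-1&0&V_1\end{pmatrix},\qquad V_0=a+2abU_0,\quad V_1=b\left(1+aU_1+\frac{a+b}{1+ab}\right).$$

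We need $\theta\in(0,1)$ and $R=\rho^4>1$ with

$$\sigma:=1-U_1-\theta U_0-R\big(V_0+V_1(\theta^{-1}+\theta^{-2})\big)>0,\qquad\kappa_0:=\frac{\ln(1/\theta)}{2\ln(\rho/\theta)}<\kappa. \tag{16}$$

In case (i) take $(t_1,\dots,t_4)=(1,-2,-1.5,-0.15)$. Then $a=0.5$, $d=0.1$ and

$$b=\frac2{2^\nu-1}<0.002,\qquad c=\frac{1+0.5^\nu}{1-0.85^\nu}<1.25 .$$

Hence $U_0<1.32$, $U_1<0.101$, $V_0<0.503$ and $V_1<0.0032$. For $\theta=1/6$ and $R=1.06$ we get

$$\sigma>1-0.101-0.22-1.06\cdot0.6374>0,\qquad\kappa_0=0.49596\ldots<0.496 .$$

In case (ii) put $\lambda:=(\ln\nu)/\nu$ and take $(t_1,\dots,t_4)=(e^\lambda-1,-1,-1,e^{-\lambda}-1)$. As $q\to1$ we have $a\sim d\sim\lambda$ and $b=c-1=1/(\nu-1)=o(\lambda)$. Hence

$$U_0=1+o(\lambda),\qquad U_1\sim V_0\sim\lambda,\qquad V_1=o(\lambda).$$

For $\theta=1-5.5\lambda$ and $R=4$ we get $\sigma\sim\lambda/2$ and $\kappa_0\sim5.5\lambda/\ln2$. Since $5.5/\ln2<8$, (16) holds for $q$ near $1$.

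Now apply Lemma 4.2 with $\ell=1$ and $\gamma_k=\theta^k$. Place $\theta^kU$ on the indices $(k-1,k)$ for $0<k<N$, and $R\theta^kV$ on $(k,k+1,k+2)$ for $k+2<N$. This reproduces the off-diagonal part of $T$. It contributes at most $(1-\sigma)\theta^j$ to the $j$-th diagonal entry for $j<N$, and nothing to the last one.

*Step 2: the perturbation $C-T$.* Let $0<t\le1$ and consider the patterns $(z,t)$ with $z\in\{1,-1,-4\}$. Their off-diagonal entries are $zg(t)$ and $tg(z)$. The three vectors $(z,g(z))$ positively span $\mathbb R^2$, because
$$1<2^\nu-1<(3^\nu+1)/4 .$$
Also $t\le g(t)\le2^\nu t$. So any two off-diagonal entries of modulus at most $h$ can be represented with total weight at most $Mh/t$. The resulting diagonal entries are at most $Mh/t$ and $Mht$, respectively.

For $j<k$, Lemma 4.2(iii) bounds both entries $(j,k)$ and $(k,j)$ of $C-T$ by $M\varepsilon^4\theta^k\rho^{j-N}$. Represent them with $t=1$ if $k<N$, and with $t=\varepsilon^{7/2}$ if $k=N$. Summing geometric series, the total diagonal contribution is at most $M\varepsilon^{1/2}\theta^j$ at $j<N$, and at most $M\varepsilon^{15/2}\theta^N$ at $N$. Here $M$ does not depend on $\varepsilon$.

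On the other hand, $C_{jj}\ge(1-M\varepsilon^4)\theta^j$ for $j<N$, and $C_{NN}\ge\varepsilon^7\theta^N/M$. Fix a sufficiently small $\varepsilon$, on which the constants may depend from now on. We have then represented $C-\operatorname{diag}(m_j)$, where
$$\theta^j/M\le m_j\le C_{jj}\le M\theta^j\qquad(0\le j\le N).$$

*Step 3: equal norms.* Denote the patterns by $z^i$ and their weights by $\omega_i$, and put

$$I_j:=\sum_i\omega_i\big(|1+z^i_j|^{\nu+1}-1\big).$$

All entries used so far belong to a finite set independent of $N$. Hence the patterns with $z_j^i\ne0$ have total weight at most $MC_{jj}$. It follows that $|I_j|\le Mm_j$ and $\sum_i\omega_i\le M$.

A pattern whose only nonzero entry is $\pm t$ at position $j$ contributes, per unit weight, $\nu t^2(1+o(1))$ to the diagonal and $\pm(\nu+1)t(1+o(1))$ to $I_j$, as $t\to0$. So there is $t_*>0$, independent of $N$ and $j$, with the following property. For every $0<t\le t_*$, a nonnegative combination of these two patterns supplies the diagonal entry $m_j$ and cancels $I_j$. Its total weight is comparable to $m_j/t^2$.

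Use $t=t_*$ for $j<N$ and $t=t_*\theta^{N/2}$ for $j=N$. We obtain a representation of $C$ with

$$I_0=\dots=I_N=0,\qquad\sum_i\omega_i\le M,\qquad\sum_i\omega_i|g(z_N^i)|^q\ge\theta^{Nq/2}/M. \tag{17}$$

*Step 4: the operator.* Do this for every $N\ge3$. In block $N$, multiply the weights, the vectors $r_k$ and $\delta$ by $\eta N^{-2}$, and divide the $\mu_k$ by this factor. This amounts to using $\gamma_k=\eta N^{-2}\theta^k$ in Lemma 4.2. Choose $\eta>0$ so that the weights of all blocks add up to $1$.

Assign one coordinate of $\ell^{\nu+1}=(\ell^q)^*$ to each pattern. On all blocks define $\xi_0(i):=\omega_i^{1/(\nu+1)}(1+z_0^i)$. For given $N$, let $\xi_j$ and $\xi^\dagger$ agree with $\xi_0$ outside block $N$. Inside that block put

$$\xi_j(i):=\omega_i^{1/(\nu+1)}(1+z_j^i),\qquad\xi^\dagger(i):=\omega_i^{1/(\nu+1)} .$$

By (17) all these vectors have norm $1$, so $J^*$ acts on them coordinatewise as $\varphi$. For $x_k:=J^*(\xi_k)$ and $x^\dagger:=J^*(\xi^\dagger)$, the difference $x_k-x^\dagger$ is thus supported in block $N$, with entries $\omega_i^{1/q}g(z_k^i)$. This proves (12). Moreover $J$ is single-valued on $\ell^q$.

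The operator $A_N$ depends only on block $N$, and (13) gives $\|A_N\|\le MN^{-2/(\nu+1)}\to0$. Since $q\le2$, the operator $A:=(A_N)_N:\ell^q\to\ell^2$ is compact. Lemma 4.3 and (17) give

$$\delta_N=\varepsilon^5\eta N^{-2}(\theta/\rho)^N,\qquad\mathcal E(\delta_N)\ge N^{-2/q}\theta^{N/2}/M .$$

As $\theta^{1/2}=(\theta/\rho)^{\kappa_0}$ and $\kappa_0<\kappa$, the assertion follows. ■

## 7 Conclusions

For linear problems with Hilbert data, the bound $\overline\mu$ in the algorithm of [7] determines its worst-case accuracy on the benchmark source set. Every finite bound gives the rate $\sqrt\delta$. Without a bound, the sharp rate over all 2-convex spaces is $|\ln\delta|^{-1/2}$. The auxiliary algorithm needs no bound, and neither does a line search that enforces the Armijo condition (5).

Three questions remain open. We have not decided whether the rate $\sqrt\delta$ holds in $\ell^q$ for $1.1<q<5/3$. Our two bounds on $\kappa(q)$ differ by a logarithmic factor. Finally, the lower bounds use a nonzero initial guess and a solution that varies with $\delta$ in a fixed source set, and we have not shown the same loss for a single fixed solution.
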